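\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,times}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heavy tails without multiplicative noise:\\ how a loss landscape turns gradient descent into SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power laws in the iterates of a stochastic optimizer are usually attributed to its noise, which is either heavy-tailed or multiplicative. We show that the objective can be a third source. On a class of oscillating objectives, full-batch gradient descent with arbitrarily small additive Gaussian noise has a stationary tail asymptotic to $Ct^{-\alpha}$, where $\alpha$ solves a Kesten equation that does not involve the noise level. The class contains both test functions on which Hodgkinson and Mahoney used additive noise as a light-tailed baseline. In every dimension, it also contains ridge regression through activations such as Snake. There the landscape reweights the data at random: as the frequency of the activation grows and the injected noise vanishes slowly enough, the stationary law of gradient descent converges to that of randomly weighted stochastic gradient descent, and so does its tail constant. The proofs rest on a Kesten theorem for Markov chains that become linear only in distribution, and only after a delay.
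\end{abstract}

\section{Introduction}

An optimizer run with fixed hyperparameters is a Markov chain, and the tail of its stationary law measures how far it explores. Two explanations for heavy tails are well established. The gradient noise may itself be heavy-tailed \cite{SSG}. Alternatively, sampling a minibatch makes the local rate of contraction random, and products of such rates create a power law by Kesten's mechanism \cite{Kesten,HM,GSZ}. Gradient descent (GD) with additive Gaussian noise has neither feature. Its continuous-time limit has a Gibbs stationary law, with Gaussian tails whenever the objective grows quadratically. This makes it the natural control in an experiment on heavy tails.

Hodgkinson and Mahoney \cite[\S5 and Appendix B]{HM} use it in this way on two non-convex objectives,
\begin{equation}\label{eq:tests}
f_1(w)=\tfrac1{10}w^2+1-\cos(w^2),\qquad f_2'(w)=w(1-4\cos 2w),
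\end{equation}
and on $f_2$ they report Gaussian tails for additive noise and heavy tails for multiplicative noise. Neither gradient is Lipschitz, so their main theorem does not apply to either experiment. We ask what the tails on these objectives really are. More broadly, \emph{can the landscape supply the multiplicative noise that the algorithm lacks?}

\paragraph{Main Contributions.}
It can, and the resulting tail can be computed (Table~\ref{tab:routes}). In \S\ref{sec:model} we introduce \emph{rippled} objectives, whose gradients are affine in the weights with oscillating coefficients. In \S\ref{sec:one} we find that the additive baseline has an exact power-law tail on $f_1$ for every step size in $(0,1)$, and on $f_2$ for every step size in $(0,\frac12)$. In \S\ref{sec:general} we prove the corresponding result in any dimension, with or without injected multiplicative noise (Theorem~\ref{thm:main}). For regression through an oscillating activation, we identify the whole stationary law in the high-frequency limit: it is that of stochastic gradient descent (SGD) with random sample weights on the \emph{linear} model (Theorem~\ref{thm:sgd}). Both results follow from a general criterion for power laws (Theorem~\ref{thm:abstract}), which needs neither Lipschitz updates nor a pathwise linearization. Consequences and limitations are discussed in \S\ref{sec:discussion}.

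\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Source of the tail}&\textbf{Noise in the algorithm}&\textbf{Exponent determined by}\\
\hline
Large shocks \cite{SSG}&additive, heavy-tailed&the law of the shocks\\
Random curvature \cite{HM,GSZ}&multiplicative&minibatch Hessians and step size\\
The landscape (Theorem~\ref{thm:main})&additive, Gaussian&objective and step size\\
\hline
\end{tabular}
\caption{\label{tab:routes}Three routes to a stationary power law.}
\end{table}

\paragraph{Related Work.}
The closest idea is due to Kong and Tao \cite{KT}. They show that unresolved small scales of an objective can act on GD like bounded additive noise, leading to approximately Gibbs statistics. Our oscillations have slopes that grow with the weights, and it is the Gibbs description of the tail that fails. Lim, Wan and \c{S}im\c{s}ekli \cite{LWS} obtain heavy-tailed limits for deterministic GD by coupling it to an external chaotic system. The use of a little noise to control a strongly expanding map is familiar in dynamics \cite{BXY}.

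For linear recurrences, the sharp theory is that of Kesten \cite{Kesten} and Guivarc'h and Le Page \cite{GL}; Damek and Mentemeier \cite{DM} apply it to SGD. For nonlinear recurrences, Lipschitz constants give upper and lower power laws \cite{Alsmeyer,HM}. Exact asymptotics are known for asymptotically linear maps on the line \cite{Goldie,ABB}, and in higher dimensions when the limiting maps are similarities \cite{Mirek}. Our update maps are not Lipschitz, and their rescalings have no pointwise limit. Korshunov \cite{Korshunov} treats real chains whose one-step increments converge in law. On a logarithmic scale, this is a scalar precursor of Theorem~\ref{thm:abstract}. Our proof of that theorem follows Goldie's implicit renewal method \cite{Goldie}, with the renewal theorem of \cite{GL} as input. To our knowledge, a Kesten tail generated by the objective alone has not been established before.

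\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\T=\R/2\pi\mathbb Z$. For a Markov chain, $\E_w$ denotes expectation from $W_0=w$, and $W_\infty$ has the stationary law. Given i.i.d.\ copies $A_1,A_2,\dots$ of a random matrix $A$, put
\[
\Pi_k=A_k\cdots A_1,\qquad \chi=\lim_{k\to\infty}\tfrac1k\E\log\|\Pi_k\|,\qquad
\kappa(s)=\lim_{k\to\infty}(\E\|\Pi_k\|^s)^{1/k}.
\]
In one dimension, $\chi=\E\log|A|$ and $\kappa(s)=\E|A|^s$. In estimates, $c$ and $C$ are positive constants that may change from line to line. Appendix~\ref{app:background} states the results we quote, and Appendix~\ref{app:proofs} contains the proofs.

\section{Gradient descent on a rippled landscape as a Markov chain}\label{sec:model}

Fix a step size $\gamma>0$ and noise levels $\varepsilon>0$, $\sigma\ge0$. We study
\begin{equation}\label{eq:chain}
W_{k+1}=W_k-\eta_k\nabla f(W_k)+\varepsilon Z_k,\qquad \eta_k=\gamma(1+\sigma Z_k'),
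\end{equation}
where $Z_k\in\R^d$ and $Z_k'\in\R$ are independent standard Gaussians. The case of main interest is $\sigma=0$, which is the additive optimizer (a) of \cite[\S5]{HM}. Their multiplicative optimizer (c) has $\sigma>0$.

Call inputs $x_1,\dots,x_n\in\R^d$ \emph{admissible} if:
\begin{enumerate}[label=(D\arabic*),leftmargin=*,itemsep=0pt]
\item no input is a rational multiple of another;
\item the inputs do not all lie in a union of two proper subspaces;
\item for some $c,K>0$ and all $m\in\mathbb Z^n$, the vector $\xi_m=\sum_i m_ix_i$ is zero or has norm at least $c\|m\|^{-K}$.
\end{enumerate}
When $n\ge2d-1$, Lebesgue-almost every dataset is admissible: general position gives (D2), and the Borel--Cantelli lemma gives (D3). Inputs with rational entries also satisfy (D3).

We say that $f$ is \emph{rippled} if
\begin{equation}\label{eq:rippled}
\nabla f(w)=H(\Theta(w))\,w+b(\Theta(w)),
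\end{equation}
where $b:\T^n\to\R^d$ is smooth, and the \emph{phase} $\Theta:\R^d\to\T^n$ and the matrix $H$ take one of two forms. In both, $h$ is a non-constant real trigonometric polynomial.
\begin{enumerate}[leftmargin=2.5em]
\item[(L)] \emph{Linear phase.} For admissible inputs, $\omega>0$ and $\lambda\ge0$,
\[
\Theta(w)=(\omega\ip{x_i}{w})_{i=1}^n,\qquad H(\theta)=\lambda I+\frac1n\sum_{i=1}^n h(\theta_i)x_ix_i^\top.
\]
\item[(Q)] \emph{Quadratic phase.} Here $d=n=1$, $\Theta(w)=w^2$ and $H=h$.
\end{enumerate}

\begin{example}[The test objectives]
The function $f_1$ has type (Q) with $h(\theta)=\frac15+2\sin\theta$. The function $f_2$ has type (L) with $n=x_1=\omega=1$, $\lambda=0$ and $h(\theta)=1-4\cos2\theta$. In both cases $b=0$.
\end{example}

\begin{example}[Ridge regression through an oscillating activation]\label{ex:neuron}
For a non-constant real trigonometric polynomial $p$, admissible inputs and arbitrary labels $y_i$, let
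\[
f(w)=\frac1{2n}\sum_{i=1}^n\bigl(a_\omega(\ip{x_i}{w})-y_i\bigr)^2+\frac\lambda2\|w\|^2,
\qquad a_\omega(t)=t+\frac{p(\omega t)}{\omega}.
\]
This has type (L), with $h=1+p'$ and $b(\theta)=\frac1n\sum_i h(\theta_i)(p(\theta_i)/\omega-y_i)x_i$. The choice $p=1-\cos$ is the Snake activation \cite{Snake}.
\end{example}

The closure $\G$ of $\Theta(\R^d)$ is a subtorus of $\T^n$ and does not depend on $\omega$. Let $U$ be uniform on $\G$, and let $\eta$ be an independent copy of $\eta_k$. The \emph{effective multiplier} is
\begin{equation}\label{eq:A}
A=I-\eta H(U).
\end{equation}
It is random even when $\sigma=0$. If the inputs are linearly independent over $\mathbb Q$, then $\G=\T^n$ and the coordinates of $U$ are independent.

\section{The one-dimensional case with additive noise}\label{sec:one}

Consider $f_2$ with $\sigma=0$. One step multiplies the weight by $1-\gamma+4\gamma\cos2W_k$ and adds a perturbation of size $\varepsilon$. Far from the origin, this perturbation is tiny relative to the weight. However, it changes the \emph{next} multiplier by an amount that does not shrink with distance. The following iterate is therefore spread over a number of periods proportional to $|W_k|$, and its phase is nearly uniform. The additive noise only seeds this process, which suggests that its size should not affect the exponent.

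\begin{proposition}\label{prop:tests}
Let $\sigma=0$ and $\varepsilon>0$. On $f_1$ with $0<\gamma<1$, and on $f_2$ with $0<\gamma<\frac12$, the chain \eqref{eq:chain} has a unique stationary law, and $\P(|W_\infty|>t)\sim Ct^{-\alpha}$ for some $C\in(0,\infty)$. The exponent is the positive root of
\[
\frac1{2\pi}\int_0^{2\pi}\Bigl|1-\frac\gamma5+2\gamma\cos u\Bigr|^\alpha du=1
\quad\text{or}\quad
\frac1{2\pi}\int_0^{2\pi}|1-\gamma+4\gamma\cos u|^\alpha du=1,
\]
respectively. The second moment is infinite exactly when $\gamma\ge10/51$ for $f_1$, and when $\gamma\ge2/9$ for $f_2$.
\end{proposition}

For $f_1$ at the step size $\gamma=10^{-2}$ used in \cite{HM}, the root is $\alpha\approx21.2$. Such a tail is easily mistaken for a light one in a simulation. At $\gamma=10^{-1}$ the root is $\alpha\approx3.0$. Theorem~\ref{thm:main} below also covers their multiplicative optimizer: at $\gamma=10^{-2}$ it gives $\alpha\approx5.0$ for $\sigma=2$ and $\alpha\approx1.1$ for $\sigma=12$. Their ordering of the two optimizers is thus confirmed at these settings, as a comparison between two power laws.

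\section{Power laws for general rippled objectives}\label{sec:general}

Our main result says that the tail exponent of \eqref{eq:chain} is that of a linear recurrence with i.i.d.\ multipliers \eqref{eq:A}. These matrices need not commute.

\begin{theorem}\label{thm:main}
Let $f$ be rippled, and let $\gamma,\varepsilon>0$ and $\sigma\ge0$.
\begin{enumerate}[leftmargin=*]
\item If $\chi<0$ and $\P(\|A\|>1)>0$, then $\kappa(\alpha)=1$ has a unique root $\alpha>0$. The chain \eqref{eq:chain} is geometrically ergodic, and
\[
\lim_{t\to\infty}t^\alpha\,\P(\|W_\infty\|>t)\quad\text{exists and lies in }(0,\infty).
\]
\item If $\operatorname{ess\,sup}\|A\|<1$, then the chain is geometrically ergodic and $W_\infty$ is sub-Gaussian.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:neuron} with $\sigma=0$, the matrix $A$ is the multiplier of the recurrence
\begin{equation}\label{eq:sgd}
\widetilde W_{k+1}=\widetilde W_k-\gamma\Bigl[\lambda\widetilde W_k+\frac1n\sum_{i=1}^n h(U_{k,i})\bigl(\ip{x_i}{\widetilde W_k}-y_i\bigr)x_i\Bigr]+\varepsilon_0Z_k,
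\end{equation}
where the $U_k$ are i.i.d.\ copies of $U$. This is SGD for ordinary ridge regression, with random sample weights $h(U_{k,i})$ of mean one. The correspondence extends beyond the exponent.

\begin{theorem}\label{thm:sgd}
In Example~\ref{ex:neuron}, let $\sigma=0$, $\chi<0$ and $\P(\|A\|>1)>0$. Let $\omega\to\infty$ and $\varepsilon=\varepsilon(\omega)\to\varepsilon_0\in[0,\infty)$, with $\omega\varepsilon\to\infty$. Then the stationary weights $W_\infty^{(\omega)}$ of \eqref{eq:chain} converge in distribution to the unique stationary law of \eqref{eq:sgd}. Moreover,
\[
\lim_{\omega\to\infty}\lim_{t\to\infty}t^\alpha\,\P(\|W_\infty^{(\omega)}\|>t)
=\lim_{t\to\infty}t^\alpha\,\P(\|\widetilde W_\infty\|>t),
\]
and the inner limit on the left is uniform over all large $\omega$.
\end{theorem}

For instance, take $\varepsilon=\omega^{-1/2}$. The objective tends locally uniformly to the ridge objective, every step uses all of the data, and the injected noise tends to zero. The fluctuations nevertheless converge to those of SGD. By the uniformity, the power law does not retreat to infinity in this limit.

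Both theorems come from the following criterion. It uses the standard non-degeneracy conditions of Kesten's theory, which Appendix~\ref{app:background} collects under the name \emph{regular}. For rippled objectives we prove that they always hold.

\begin{theorem}\label{thm:abstract}
Let $A$ be a regular random matrix with $\chi<0$ and $\kappa(\alpha)=1$ for some $\alpha>0$. Let $(W_k)$ be a Markov chain on $\R^d$, independent of $A$, with a jointly continuous positive transition density. Suppose that for some integer $\ell\ge0$ and some $\delta\in(0,1)$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item $\E_w\|W_1\|^s\le C_s(1+\|w\|)^s$ for all $w$ and all $s>0$;
\item $|\E_w\phi(W_{\ell+1})-\E_w\phi(AW_\ell)|\le C(1+\|w\|)^{1-\delta}$ for all $w$ and all $1$-Lipschitz $\phi$;
\item $\limsup_{\|w\|\to\infty}\|w\|^{-\alpha}\,\E_w\|W_\ell\|^\alpha>0$.
\end{enumerate}
Then the chain is geometrically ergodic, and $t^\alpha\P(\|W_\infty\|>t)$ converges to a limit in $(0,\infty)$. This convergence, and the bound on $\E\|W_\infty\|^s$ for each $s\in(0,\alpha)$, are uniform over chains that share the law of $A$, the values $\ell,\delta$, and the constants in (i) and (ii).
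\end{theorem}

Condition (ii) allows the chain $\ell$ steps to forget its phase. Condition (iii) prevents it from collapsing to a smaller scale during those steps.

\paragraph{What determines the exponent.}
We return to Example~\ref{ex:neuron}, with inputs linearly independent over $\mathbb Q$. Put $S=\frac1n\sum_ix_ix_i^\top$ and $R=\max_i\|x_i\|$. Let $[h_-,h_+]$ be the range of $h$, and let $v_h$ be the variance of $h(U_1)$. We take $\sigma=0$ except in the last item.
\begin{itemize}[leftmargin=*]
\item \textbf{Additive noise, labels and frequency.} None of these appears in $A$, so none affects $\alpha$.

\item \textbf{Step size.} With $\bar H=\lambda I+S$, independence of the weights gives
$\E A^2\preceq(I-\gamma\bar H)^2+\gamma^2v_hR^2S/n$. Hence $\chi<0$ whenever $\gamma(\lambda+\|S\|+v_hR^2/n)<2$. Also, $H$ lies between $\lambda I+h_-S$ and $\lambda I+h_+S$ and attains both. Therefore
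\[
\P(\|A\|>1)>0\quad\Longleftrightarrow\quad \lambda+h_-\|S\|<0\ \text{ or }\ \gamma(\lambda+h_+\|S\|)>2.
\]

\item \textbf{Shape of the activation.} If the activation is not monotone and $\lambda<|h_-|\|S\|$, every sufficiently small step size gives a power law. For Snake, $[h_-,h_+]=[0,2]$ and $v_h=\frac12$. With $\lambda>0$ there is then a sharp transition at $\gamma_*=2/(\lambda+2\|S\|)$. The stationary law is sub-Gaussian for $\gamma<\gamma_*$, and has a power-law tail throughout the non-empty interval
\[
\gamma_*<\gamma<\frac{2}{\lambda+\|S\|+R^2/(2n)}.
\]

\item \textbf{Injected multiplicative noise.} Conditioning on the phases and applying Jensen's inequality shows that, for $s\ge1$, $\kappa(s)$ is smallest at $\sigma=0$. If the landscape alone gives $\alpha\ge1$, then adding multiplicative noise cannot increase $\alpha$.
\end{itemize}

\section{Discussion}\label{sec:discussion}

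\paragraph{Continuous-time models and sampling.}
With $\sigma=0$ and $\varepsilon=\sqrt{2\gamma}$, the chain \eqref{eq:chain} is the unadjusted Langevin algorithm for the density proportional to $e^{-f}$. Superlinear gradients are known to make it transient \cite{RT}. Proposition~\ref{prop:tests} shows a different failure. The target $e^{-f_1}$ is within constant factors of a Gaussian density, its log-gradient grows linearly, and the algorithm is geometrically ergodic for $\gamma<1$. Yet at every such step size, its stationary law has only finitely many integer moments. By H\"older's inequality, all its R\'enyi divergences of order greater than one from the target are infinite.

\paragraph{Confinement by ripples.}
The quadratic term of $f_1$ is not needed for ergodicity. For the bounded objective $1-\cos(w^2)$, with $\sigma=0$ and $\gamma\le\frac12$, the multiplier $A=1-2\gamma\sin U$ is non-negative and has mean one. Theorem~\ref{thm:main} gives a stationary law with tail exponent exactly $1$, although the Gibbs measure cannot be normalized.

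\paragraph{Limitations.}
The tail constant is implicit, and at a fixed frequency it may be very small. The assumption $\varepsilon>0$ cannot simply be dropped, since without it every critical point carries a stationary law. We do not treat $\chi\ge0$ or the boundary case $\operatorname{ess\,sup}\|A\|=1$. Finally, Example~\ref{ex:neuron} is a single neuron, and we make no claim about the size of the effect in deep networks.

\section{Conclusion}

The form in which noise enters an optimizer does not by itself decide the tail of its stationary law. On rippled objectives, a discrete gradient step converts additive Gaussian noise into multiplicative noise whose law is set by the landscape. The result is an exact Kesten tail and, at high frequency, the stationary law of SGD. An experiment that attributes heavy tails to minibatching should therefore also examine the tails of its full-batch control.

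\appendix

\section{Random matrix products and other background}\label{app:background}

Call a random matrix $A$ \emph{regular} if it is almost surely invertible, $\E\|A\|^s<\infty$ for all $s>0$, $\E\|A^{-1}\|^s<\infty$ for some $s>0$, and the following holds.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $d=1$, the law of $\log|A|$ is non-arithmetic.
\item If $d\ge2$, the support of $A$ in $GL_d(\R)$ leaves no finite union of non-zero proper subspaces invariant (\emph{strong irreducibility}). It also contains a matrix with a simple eigenvalue whose modulus exceeds that of all the others (\emph{proximality}).
\end{itemize}
Write $QF(v)=\E F(Av)$. The next statement is contained in \cite[Theorems 2.6 and B$^\alpha$]{GL}; for its first part, see also \cite[\S2]{DM}. When $d=1$, one takes $N_s(v)=|v|^s$, and the second part is the classical renewal theorem after exponential tilting.

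\begin{theorem}[Guivarc'h--Le Page]\label{thm:GL}
Let $A$ be regular.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For each $s>0$, there is a finite measure $\nu_s$ on the unit sphere such that $N_s(v)=\int|\ip vu|^s\nu_s(du)$ is positive for $v\ne0$ and satisfies $QN_s=\kappa(s)N_s$.
\item Suppose $\chi<0$ and $\kappa(\alpha)=1$ with $\alpha>0$. There is a non-zero Radon measure $\Lambda$ on $\R^d\setminus\{0\}$, with $\Lambda(tB)=t^{-\alpha}\Lambda(B)$, such that for all $v$ and all even $\phi\in C_c(\R^d\setminus\{0\})$,
\[
\lim_{t\to\infty}t^\alpha\sum_{k\ge0}\E\phi(\Pi_kv/t)=N_\alpha(v)\Lambda(\phi).
\]
\end{enumerate}
\end{theorem}

The function $\log\kappa$ is convex. If $\chi<0$, then $\E\log\|\Pi_k\|<0$ for some $k$, so $\kappa(s)^k\le\E\|\Pi_k\|^s<1$ for small $s>0$. A positive root $\alpha$ of $\kappa=1$ is therefore unique, and $\kappa<1$ on $(0,\alpha)$.

We use two other standard results. The first follows by applying \cite[Theorems 15.0.1 and 16.0.1]{MT} to $P^j$, for which compact sets are small.

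\begin{lemma}[Geometric ergodicity]\label{lem:harris}
Let $P$ be a Markov kernel on $\R^d$ with a jointly continuous positive density, and let $V(w)=1+\|w\|^s$ with $s>0$. Suppose $PV\le CV$ and $P^jV\le\frac12V+C$ for some $j\ge1$. Then $P$ has a unique stationary law $\pi$, $\pi(V)<\infty$, and there are $C'$ and $\rho<1$ such that $|P^kg-\pi(g)|\le C'\rho^kV$ whenever $|g|\le V$.
\end{lemma}

\begin{lemma}[Van der Corput {\cite[Chapter VIII, \S1.2]{Stein}}]\label{lem:vdc}
Let $\Phi$ be smooth and real on a compact interval, with $|\Phi^{(j)}|\ge L>0$. Suppose that $j\ge2$, or that $j=1$ and $\Phi'$ is monotone. Then for absolutely continuous $a$,
\[
\Bigl|\int e^{\ii\Phi}a\Bigr|\le C_jL^{-1/j}\Bigl(\sup|a|+\int|a'|\Bigr).
\]
\end{lemma}

\section{Proofs}\label{app:proofs}

We first prove the general criterion. The other results are then deduced from three lemmas on rippled objectives, which are proved at the end.

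\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $P$ be the transition kernel, and put $\Delta=P^\ell(P-Q)$.

\emph{Step 1: the linearization error.} For $s>0$, let $\beta=\frac12\min(1,s)$. Suppose that
\begin{equation}\label{eq:holder}
|F(v)-F(v')|\le L\|v-v'\|^\beta(\|v\|+\|v'\|)^{s-\beta}\qquad\text{for all }v,v'.
\end{equation}
Fix $w$. By (ii) and Kantorovich--Rubinstein duality, there is a coupling $(Y,Y')$ of the laws of $W_{\ell+1}$ and $AW_\ell$ with $\E\|Y-Y'\|\le C(1+\|w\|)^{1-\delta}$. H\"older's inequality and (i) give
\begin{equation}\label{eq:error}
|\Delta F(w)|\le L(\E\|Y-Y'\|)^\beta\Bigl(\E(\|Y\|+\|Y'\|)^{\frac{s-\beta}{1-\beta}}\Bigr)^{1-\beta}
\le CL(1+\|w\|)^{s-\delta\beta}.
\end{equation}
The function $N_s$ satisfies \eqref{eq:holder} by its integral representation, and it is comparable to $\|\cdot\|^s$.

\emph{Step 2: ergodicity.} Let $0<s<\alpha$. Iterating $P^{\ell+1}N_s=\kappa(s)P^\ell N_s+\Delta N_s$, and using (i) and \eqref{eq:error}, we obtain
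\[
\E_w\|W_{\ell+j}\|^s\le C\kappa(s)^j(1+\|w\|)^s+C_j(1+\|w\|)^{s-\delta\beta},
\]
where $C$ does not depend on $j$. Since $\kappa(s)<1$, for large $j$ the function $V=1+\|\cdot\|^s$ satisfies $P^{\ell+j}V\le\frac12V+C'$. Lemma~\ref{lem:harris} gives geometric ergodicity and a unique stationary law $\pi$. Integrating the drift inequality gives $\pi(V)\le2C'$, which is the uniform moment bound.

\emph{Step 3: regularity of the renewal potential.} From now on $\beta=\frac12\min(1,\alpha)$. Let $\phi$ be even and Lipschitz, with compact support $\mathcal K\subset\R^d\setminus\{0\}$, and put $G=\sum_{k\ge0}Q^k\phi$. We claim that $G$ is bounded and satisfies \eqref{eq:holder} with $s=\alpha$.

Let $M(v)=\sup_k\|\Pi_kv\|$, and let $\mathcal N(v)$ be the number of $k\ge0$ with $\Pi_kv\in\mathcal K$. Since $N_\alpha(\Pi_kv)$ is a non-negative martingale,
\[
\P(M(v)\ge t)\le C\|v\|^\alpha t^{-\alpha}.
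\]
Hence, for any event $E$,
\begin{equation}\label{eq:weak}
\E[M(v)^\beta;E]\le\int_0^\infty\beta t^{\beta-1}\min\{\P(E),C\|v\|^\alpha t^{-\alpha}\}\,dt
\le C\|v\|^\beta\,\P(E)^{1-\beta/\alpha}.
\end{equation}
For $v\in\mathcal K$, Markov's inequality gives $\E\mathcal N(v)\le C\sum_k\kappa(\alpha/2)^k\le C$. There is thus a fixed number of visits that is exceeded with probability at most $\frac12$ from every point of $\mathcal K$. By the strong Markov property, there is $\rho<1$ such that for all $v$ and $j\ge1$,
\[
\P(\mathcal N(v)\ge j)\le C\rho^j\,\P(\mathcal N(v)\ge1)\le C\rho^j\min(1,\|v\|^\alpha).
\]
In particular $G$ is bounded. Since $\phi$ is $\beta$-H\"older and vanishes off $\mathcal K$,
\[
|G(v)-G(v')|\le C\,\E\bigl[M(v-v')^\beta(\mathcal N(v)+\mathcal N(v'))\bigr].
\]
Apply \eqref{eq:weak} to the events $\{\mathcal N(v)\ge j\}$ and $\{\mathcal N(v')\ge j\}$, and sum over $j$. The right side is at most $C\|v-v'\|^\beta(\|v\|+\|v'\|)^{\alpha-\beta}$, which proves the claim.

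\emph{Step 4: the limit.} The functions $G_t=t^\alpha G(\cdot/t)$ vanish at zero and satisfy \eqref{eq:holder} with the same constant as $G$. They are therefore locally equicontinuous and bounded by $C\|\cdot\|^\alpha$. By Theorem~\ref{thm:GL}, they converge locally uniformly to $\Lambda(\phi)N_\alpha$. Using moments of order $2\alpha$ in (i), it follows that $\Delta G_t\to\Lambda(\phi)\Delta N_\alpha$ locally uniformly.

Now $G-QG=\phi$, the function $G_t$ is bounded, and $\pi P=\pi$. Consequently
\begin{equation}\label{eq:limit}
t^\alpha\E\phi(W_\infty/t)=\pi(G_t-QG_t)=\pi(\Delta G_t)\longrightarrow c_*\Lambda(\phi),
\qquad c_*=\pi(\Delta N_\alpha).
\end{equation}
To justify the limit, note that \eqref{eq:error} bounds $|\Delta G_t|$ and $|\Delta N_\alpha|$ by $C(1+\|w\|)^{\alpha-\delta\beta}$, and that Step 2 bounds a strictly higher moment of $\pi$. These estimates depend on the chain only through (i) and (ii). Thus $c_*$ is bounded, and \eqref{eq:limit} is uniform, over the stated family of chains.

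By homogeneity, $\Lambda$ gives no mass to spheres centred at zero. Approximating from above and below extends \eqref{eq:limit} to the indicator of $\{1<\|v\|\le2\}$. Summing over dyadic annuli yields, again uniformly,
\begin{equation}\label{eq:tail}
t^\alpha\P(\|W_\infty\|>t)\longrightarrow c_*\Lambda(\|v\|>1).
\end{equation}

\emph{Step 5: positivity.} We have $0<\Lambda(\|v\|>1)<\infty$, so $c_*\ge0$. Suppose $c_*=0$. Put $V=1+\|\cdot\|^{\alpha-\delta\beta}$ and
\[
g=\Delta N_\alpha=P^{\ell+1}N_\alpha-P^\ell N_\alpha.
\]
Then $|g|\le CV$ and $\pi(g)=0$, so Lemma~\ref{lem:harris} gives $|P^kg|\le C\rho^kV$ for some $\rho<1$. It follows that
\[
u=\lim_{k\to\infty}P^kN_\alpha=P^\ell N_\alpha+\sum_{k\ge0}P^kg
\]
is finite and non-negative, with $Pu=u$ and $|u-P^\ell N_\alpha|\le CV$. For every $L$ and $w$,
\[
u(w)\ge P^k(u\wedge L)(w)\longrightarrow\pi(u\wedge L).
\]
Hence $u\ge\pi(u)$ everywhere, which forces $u=\pi(u)$ $\pi$-almost everywhere. As $\pi$ has a positive density and $u=Pu$, the function $u$ is constant. But then $P^\ell N_\alpha\le CV=o(\|w\|^\alpha)$, contradicting (iii).
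\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain \eqref{eq:chain} has a jointly continuous positive transition density. It satisfies (i) because $\|\nabla f(w)\|\le C(1+\|w\|)$. For the first assertion, Lemma~\ref{lem:regular} gives regularity of $A$ and the root $\alpha$. Lemmas~\ref{lem:linear} and~\ref{lem:collapse} give (ii) and (iii), so Theorem~\ref{thm:abstract} applies.

For the second assertion, the hypothesis forces $\sigma=0$. By continuity, $\rho=\max_{\theta\in\G}\|I-\gamma H(\theta)\|<1$, and
\[
\|W_{k+1}\|\le\rho\|W_k\|+C+\varepsilon\|Z_k\|.
\]
Lemma~\ref{lem:harris} gives geometric ergodicity. Moreover, $\|W_\infty\|$ is stochastically dominated by the sub-Gaussian variable $\sum_{j\ge0}\rho^j(C+\varepsilon\|Z_j\|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
The multiplier has the law of $a+b\cos U$, with $(a,b)=(1-\gamma/5,2\gamma)$ for $f_1$ and $(a,b)=(1-\gamma,4\gamma)$ for $f_2$. In the stated ranges, $0<a<1$, $0<b<2$ and $a+b>1$. Jensen's formula gives
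\[
\chi=\log\frac{a+\sqrt{a^2-b^2}}2\quad\text{if }a\ge b,\qquad \chi=\log\frac b2\quad\text{if }a\le b.
\]
Both values are negative, so Theorem~\ref{thm:main} applies. The second moment is infinite if and only if $\alpha\le2$. This is equivalent to $\kappa(2)=a^2+b^2/2\ge1$, which gives the two thresholds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The law of $A$ does not depend on $\omega$. For large $\omega$, the constants in (i) are uniform, and by Lemma~\ref{lem:linear} so are those in (ii). Theorem~\ref{thm:abstract} gives the asserted uniformity, as well as tightness of the stationary laws.

Write $W=W_\infty^{(\omega)}$, and pass to a subsequence along which $W$ converges in law to some $W_*$. By stationarity, the law of $W$ is a convolution with that of $\varepsilon Z_0$. For $\zeta\in\R^d$ and $m\in\mathbb Z^n$ with $\xi_m\ne0$, therefore,
\[
\bigl|\E e^{\ii\ip\zeta W+\ii\ip m{\Theta(W)}}\bigr|\le e^{-\varepsilon^2\|\zeta+\omega\xi_m\|^2/2}\longrightarrow0.
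\]
For these $m$ we have $\E e^{\ii\ip mU}=0$. If instead $\xi_m=0$, the character $e^{\ii\ip m\theta}$ equals one on $\G$. Thus $(W,\Theta(W))$ converges in law to $(W_*,U)$, with independent components.

The function $b$ of Example~\ref{ex:neuron} converges uniformly to $-\frac1n\sum_ih(\theta_i)y_ix_i$. Passing to the limit in the stationarity equation shows that $W_*$ is stationary for \eqref{eq:sgd}. That recurrence has at most one stationary law, because $\chi<0$ implies $\Pi_k\to0$ almost surely. This proves convergence in distribution.

Finally, \eqref{eq:limit} is uniform in $\omega$, and its left side converges as $\omega\to\infty$ for each fixed $t$. The two limits may therefore be exchanged. Hence $c_*(\omega)$ converges, and \eqref{eq:limit} holds for $\widetilde W_\infty$ with the limiting constant. The passage to \eqref{eq:tail} is as before.
\end{proof}

For type (L), let $D$ be the degree of $h$ and let $\hat h_D\ne0$ be its top Fourier coefficient. By (D1) and (D2), the vectors $jx_i$ with $0<|j|\le D$ and $1\le i\le n$ are distinct and non-zero. Fix a unit vector $e$ for which the numbers $j\ip{x_i}e$ are also distinct and non-zero. By (D2) and compactness,
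\begin{equation}\label{eq:complement}
\max_i|\ip u{x_i}\ip v{x_i}|\ge c\qquad\text{for all unit vectors }u,v.
\end{equation}
The coefficient of $e^{\ii D\omega\ip{x_i}w}$ in $u^\top H(\Theta(w))v$ is $\hat h_D\ip u{x_i}\ip v{x_i}/n$. So this function of $w$ is never constant when $u,v\ne0$.

\begin{lemma}\label{lem:regular}
For a rippled objective, $A$ is regular, and $I-\gamma H(\Theta(w_0))$ is invertible for some $w_0$. If $\chi<0$ and $\P(\|A\|>1)>0$, then $\kappa(\alpha)=1$ has a unique positive root.
\end{lemma}

\begin{proof}
Write $A(w)=I-\gamma H(\Theta(w))$. When $d=1$, $H$ is non-constant and analytic on the connected torus $\G$. Thus $A$ has no atoms, $\log|A|$ is non-arithmetic, and $w_0$ exists.

\emph{Proximality for $d\ge2$.} The matrix $A(w)$ extends to an entire function of $w\in\mathbb C^d$. Take $w=\ii Te$ and let $T\to\infty$. The weights $h_i=h(\omega\ip{x_i}w)$ then have moduli of order $e^{Tr_i}$, where the rates $r_i=D\omega|\ip{x_i}e|$ are distinct and positive. By the Cauchy--Binet formula, the $j$th elementary symmetric function of the eigenvalues of $\sum_ih_ix_ix_i^\top$ is
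\[
\sum_{|I|=j}\det\bigl(\ip{x_i}{x_{i'}}\bigr)_{i,i'\in I}\prod_{i\in I}h_i.
\]
Choose a basis $x_{i_1},\dots,x_{i_d}$ greedily, in decreasing order of $r_i$. Among linearly independent sets of size $j$, the set $\{i_1,\dots,i_j\}$ uniquely maximizes $\sum_{i\in I}r_i$. The displayed sum therefore has modulus of order $e^{T(r_{i_1}+\dots+r_{i_j})}$. By Rouch\'e's theorem, the eigenvalues have moduli of orders $e^{Tr_{i_1}},\dots,e^{Tr_{i_d}}$.

For large $T$, it follows that $A(w)$ is invertible and $A(w)^2$ has distinct eigenvalues. The product of $\det A(w)$ and the discriminant of $A(w)^2$ is thus a non-zero entire function, so it is non-zero at some real $w_0$. The matrix $A(w_0)$ lies in the support of $A$. It is real symmetric, with non-zero eigenvalues of distinct moduli.

\emph{Strong irreducibility for $d\ge2$.} Suppose a union $V_1\cup\dots\cup V_q$ of non-zero proper subspaces is invariant. For almost every $w$, the matrix $A(w)$ is invertible, so it maps $V_1$ into some $V_j$. One index $j$ works on a set of positive measure, and hence for all $w$ by analyticity. For non-zero $v\in V_1$ and $u\perp V_j$, we get $u^\top A(w)v\equiv0$. This contradicts the observation after \eqref{eq:complement}.

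\emph{Moments.} All moments of $\|A\|$ are finite. If $\sigma=0$, then $\|A^{-1}\|\le C/|\det A|$. Here $\det A$ is a non-zero analytic function on the compact connected manifold $\G$, so a small negative power of its modulus is integrable. If $\sigma>0$, let $\varphi$ be the density of $\eta$. For all real $z$ and $0<t\le\frac12$,
\[
\P(|1-\eta z|\le t)\le4t\sup_y|y|\varphi(y).
\]
Applying this to the eigenvalues of $H(U)$ gives $\E\|A^{-1}\|^{1/2}<\infty$.

\emph{The root.} Take $A_0$ in the support of $A$ with $\|A_0\|>1$, and let $E$ be the top eigenspace of $A_0^2$. Consider the cone $\{v:\|v_{E^\perp}\|\le c\|v_E\|\}$ with $c$ small. Since $A_0$ is symmetric, every matrix near $A_0$ preserves this cone and stretches its vectors by at least some fixed $\rho>1$. This neighbourhood has probability $q>0$, so $\kappa(s)\ge q\rho^s\to\infty$. The remarks after Theorem~\ref{thm:GL} complete the proof.
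\end{proof}

\begin{lemma}\label{lem:linear}
The chain \eqref{eq:chain} satisfies (ii), with $\ell=1$ for type (Q) and $\ell=2$ for type (L). In Example~\ref{ex:neuron}, the constants are uniform when $\omega\ge1$, $\omega\varepsilon\ge1$ and $\varepsilon$ is bounded.
\end{lemma}

\begin{proof}
For type (Q), set $\omega=e=1$. Let $\tau=\min(1,\omega\varepsilon)$. Splitting off one Gaussian component of $\varepsilon Z_0$, write
\[
W_1=v+(\tau/\omega)\,te,
\]
where $t\sim\mathcal N(0,1)$ is independent of $v$, and $\E_w\|v\|\le C(1+\|w\|)$. We condition on $v$ throughout and put $r=\|v\|$. By Jensen's inequality, it suffices to bound the conditional difference in (ii) by $C(1+r)^{1-\delta}$. This is immediate for bounded $r$, so let $r$ be large. Note that $\E\|W_\ell\|\le Cr$.

The main estimate is the following. There are $\delta_1,K_1>0$ such that
\begin{equation}\label{eq:phase}
\bigl|\E\,\psi(W_\ell/r)\,e^{\ii\ip m{\Theta(W_\ell)}}\bigr|\le C\|m\|^{K_1}r^{-\delta_1}
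\end{equation}
whenever $\psi:\R^d\to\mathbb C$ is $1$-Lipschitz, $\psi(0)=0$, and the character $m\in\mathbb Z^n$ is non-trivial on $\G$. The event $\{|t|>\sqrt r\}$ contributes $O(1/r)$, so we restrict to $|t|\le\sqrt r$.

\emph{Proof of \eqref{eq:phase} for type (Q).} The phase $m(v+\tau t)^2$ has a monotone derivative of modulus at least $\tau r$. The amplitude, which is $\psi(W_1/r)$ times the density of $t$, has bounded supremum and variation. Lemma~\ref{lem:vdc} gives the bound $C/r$.

\emph{Proof of \eqref{eq:phase} for type (L).} Here $\xi=\xi_m\ne0$ and the phase is $\omega\ip\xi{W_2}$. Write $W_2=Y(t)+\varepsilon Z_1$, with $Y(t)=W_1-\eta_1\nabla f(W_1)$. Removing $\varepsilon Z_1$ from the argument of $\psi$ costs $O(1/r)$. In the exponential, it then contributes an independent factor of modulus one. It remains to bound, for fixed $\eta_1$,
\begin{equation}\label{eq:osc}
\int_{|t|\le\sqrt r}\psi(Y(t)/r)\,e^{\ii\omega\ip\xi{Y(t)}}e^{-t^2/2}\,dt.
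\end{equation}
Put $\theta(t)=\Theta(W_1)=\Theta(v)+\tau t(\ip{x_i}e)_i$ and $u=\xi/\|\xi\|$. By \eqref{eq:rippled}, the phase in \eqref{eq:osc} is an affine function of $t$ minus $\eta_1\omega\|\xi\|r\,(\Phi+\Phi_1/r)$, where
\[
\Phi(t)=u^\top H(\theta(t))\frac vr,\qquad
\Phi_1(t)=\frac{\tau t}{\omega}\,u^\top H(\theta(t))e+u^\top b(\theta(t)).
\]
Each derivative of $\Phi$ is bounded, and each derivative of $\Phi_1/r$ is $O(r^{-1/2})$ on the range of integration.

Up to a constant, $\Phi(t)=\sum_\nu c_\nu e^{\ii\nu t}$, where $\nu$ runs over the $J=2nD$ distinct non-zero numbers $\tau j\ip{x_i}e$. By \eqref{eq:complement}, $\max_\nu|c_\nu|\ge c$, uniformly in $u$ and $v$. The vector $(\Phi^{(j)}(t))_{j=2}^{J+1}$ is the image of $(c_\nu e^{\ii\nu t})_\nu$ under the fixed matrix $((\ii\nu)^j)_{j,\nu}$, which is invertible by the Vandermonde formula. For large $r$, it follows that
\[
\max_{2\le j\le J+1}\bigl|(\Phi+\Phi_1/r)^{(j)}(t)\bigr|\ge c\qquad\text{for all }|t|\le\sqrt r.
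\]
The derivatives of the next order are bounded. We can therefore divide the range into intervals of length comparable to a small constant, on each of which one of these derivatives has modulus at least $c/2$.

Both $Y(t)/r$ and $Y'(t)/r$ are $O(1+|\eta_1|)$. Because of the Gaussian weight, the suprema and variations of the amplitude sum to $O(1+|\eta_1|)$ over these intervals. Lemma~\ref{lem:vdc} now bounds \eqref{eq:osc} by
\[
C(1+|\eta_1|)\,(|\eta_1|\omega\|\xi\|r)^{-1/(J+1)}.
\]
(If $|\eta_1|\omega\|\xi\|r<1$, this bound holds trivially.) It is integrable in $\eta_1$, and (D3) gives \eqref{eq:phase} with $\delta_1=1/(J+1)$ and $K_1=K/(J+1)$.

\emph{From phases to multipliers.} Let $\phi$ be $1$-Lipschitz. We may assume that $\phi(0)=0$. Define
\[
F(z,\theta)=r^{-1}\,\E\,\phi\bigl(r(I-\eta H(\theta))z\bigr),\qquad z\in\R^d,\ \theta\in\T^n.
\]
Then $F(0,\theta)=0$, and $F$ is $C$-Lipschitz in $z$ and $C\|z\|$-Lipschitz in $\theta$. Since $b$ is bounded,
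\[
\E\phi(W_{\ell+1})-\E\phi(AW_\ell)=r\,\E\bigl[F(W_\ell/r,\Theta(W_\ell))-F(W_\ell/r,U)\bigr]+O(1).
\]
Replace $F$ by its Fej\'er mean of order $L$ in each coordinate of $\theta$. This changes $F$ by at most $C\|z\|L^{-1/2}$. The result is a sum of $O(L^n)$ terms $\psi_m(z)e^{\ii\ip m\theta}$, with $\|m\|_\infty\le L$, where each $\psi_m$ is $C$-Lipschitz and vanishes at zero.

Characters that are trivial on $\G$ cancel in the difference. Every other character has mean zero at $U$ and obeys \eqref{eq:phase} at $\Theta(W_\ell)$. Hence
\[
|\E\phi(W_{\ell+1})-\E\phi(AW_\ell)|\le Cr\bigl(L^{-1/2}+L^{n+K_1}r^{-\delta_1}\bigr)+C.
\]
Taking $L=\lceil r^{\delta_1/(n+K_1+1)}\rceil$ proves (ii).

In the stated regime of Example~\ref{ex:neuron}, we have $\tau=1$ and $\tau/\omega\le1$, while $b$ and each of its derivatives are uniformly bounded. All constants above are therefore uniform.
\end{proof}

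\begin{lemma}\label{lem:collapse}
With $\ell$ as in Lemma~\ref{lem:linear}, the chain \eqref{eq:chain} satisfies (iii) for every $\alpha>0$.
\end{lemma}

\begin{proof}
Let $\mu(\theta)$ be the $\alpha$th moment of the smallest singular value of $I-\eta H(\theta)$. This function is continuous and bounded, and $\mu(\Theta(w_0))>0$ for the point $w_0$ of Lemma~\ref{lem:regular}. There are arbitrarily large $w$ with $\Theta(w)$ arbitrarily close to $\Theta(w_0)$. This is clear for type (Q), and follows from Dirichlet's approximation theorem for type (L). It is thus enough to prove
\begin{equation}\label{eq:lower}
\E_w\|W_\ell\|^\alpha\ge c\,\mu(\Theta(w))\|w\|^\alpha-C.
\end{equation}
For one step, this follows from \eqref{eq:rippled} and the inequality $\|x+y\|^\alpha\ge2^{-\alpha}\|x\|^\alpha-\|y\|^\alpha$. The same bound holds with $W_1$ replaced by $v=w-\eta_0\nabla f(w)$. This settles type (Q).

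For type (L), the set $\theta+\Theta(\R^d)$ is dense in $\G$ for every $\theta\in\G$. The continuous function $\theta\mapsto\E\mu(\theta+\Theta(\varepsilon Z_0))$ is therefore positive on $\G$, and so it is bounded below. Applying the one-step bound at $W_1=v+\varepsilon Z_0$, and then conditioning on $v$, gives
\[
\E_w\|W_2\|^\alpha\ge c\,\E_w\bigl[\mu(\Theta(v)+\Theta(\varepsilon Z_0))\,\|v\|^\alpha\bigr]-C\ge c\,\E_w\|v\|^\alpha-C.
\]
This proves \eqref{eq:lower} for $\ell=2$.
\end{proof}

\end{document}
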